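\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{A Short Proof of the Outer-Sphere Theorem for the
Amplitude-Constrained Vector Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a vector Gaussian channel with an isotropic input confined to a ball,
Favano, Ferrari, Magarini, and Barletta proved an explicit positive lower
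bound on the slope of the information density outside that ball. A short
proof of this bound is given, based on one differential inequality and
Jensen's inequality, with no special functions. The argument also yields a
sharper bound. The lower bound on the optimal number of spheres stated in
the same work is shown to fail in general, and to hold in each fixed
dimension when the peak amplitude is large enough.
\end{abstract}

\section{Introduction}
When the norm of the input of an additive white Gaussian noise (AWGN)
channel is limited to $\A$, capacity is achieved by a distribution on
finitely many concentric spheres. This was established in~\cite{Smith} for
the scalar channel, in~\cite{Shamai} for the quadrature channel, and
in~\cite{Rassouli} for vector channels. The optimal radii are maximizers of
the information density $i(\rho)$, so bounds on its slope help to locate
them.

The main structural result of~\cite{Favano} is such a bound, which we call
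the outer-sphere theorem~\cite[Thm.~2]{Favano}. In $\N$ complex dimensions,
for an isotropic input of norm at most $c$, it states that
\begin{equation}\label{eq:main}
 i'(\rho)\ \ge\ \frac{\rho}{1+\frac{c^2(2\N+\rho^2)}{4(\N-1/2)^2}}\ >\ 0,
 \qquad \rho>c.
\end{equation}
It implies that the optimal input always uses the sphere of radius $\A$.

\subsection*{Contribution}
We prove~\eqref{eq:main}, for all $\N\ge1$ and $c\ge0$, from one
observation. The log-likelihood ratio $\psi$ of the output with respect to
the noise is convex and satisfies $\Delta\psi+|\nabla\psi|^2\le c^2$, and
\emph{both properties survive averaging over the noise}. By radial
symmetry, the averaged inequality gives a quadratic inequality in
$i'(\rho)$, from which~\eqref{eq:main} follows. The slope never has to be
evaluated.

With one more step, the denominator in~\eqref{eq:main} is reduced to
$1+c^2/(2\N-1)$. The other theorem of~\cite{Favano}, a lower bound on the
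number of spheres, is false as stated. We give a counterexample, and we
prove that bound for fixed $\N$ and sufficiently large $\A$. The proof
of~\eqref{eq:main} uses neither addition.

\subsection*{Paper Organization}
Earlier proofs are discussed in Sec.~\ref{S:prev}, and the model is set up
in Sec.~\ref{S:model}. The whole proof of~\eqref{eq:main} is in
Sec.~\ref{sS:outer}. The two additions follow in Secs.~\ref{sS:sharp}
and~\ref{sS:number}, and Sec.~\ref{S:concl} gives a summary.

\subsection*{Notation}
Vectors are in boldface, $|\xv|$ is the Euclidean norm, and $\xv\cdot\yv$ is
the real inner product. The symbols $\nabla$, $\nabla^2$, and $\Delta$ stand
for the gradient, the Hessian, and the Laplacian. We write $f_X$, $P_X$, and
$F_X$ for the probability density function (PDF), mass function, and
distribution function of $X$, and $\ent(X)$ for its differential entropy.
Logarithms are natural.

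\section{Previous Works}\label{S:prev}
The proof of~\eqref{eq:main} in~\cite{Favano} first expresses $i'$ as a
nested expectation of a ratio of Bessel functions. This takes two lemmas on
noncentral chi-squared distributions; a formula of this kind for a single
sphere appears in~\cite{Dytso1shell}. The proof then uses a monotonicity
property of Bessel ratios, with a separate argument for $\N=1$, followed by
a Bessel recurrence, a change of chi-squared distribution, an inequality of
Amos~\cite{Amos}, and Jensen's inequality.

The closest work to ours is~\cite{DBK}. Its authors differentiate the
information density by means of the identities of Tweedie~\cite{Robbins} and
of Hatsell and Nolte~\cite{Hatsell}, which are~\eqref{eq:moments} below.
They take the trace of the Hessian to prove subharmonicity at small
amplitudes~\cite[Lemma~2]{DBK}, and they write the information density in
terms of an averaged cumulant generating function~\cite[Lemma~4]{DBK}. We
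use these same ingredients.

The short argument of~\cite[Lemma~7]{DBK} gives $i'(\rho)\ge\rho-c$, which is
already enough for monotonicity and for the presence of the outer sphere.
It does not give~\eqref{eq:main}, whose right-hand side stays bounded away
from zero as $\rho\downarrow c>0$. For the optimal input, $i'(\A)>0$ is
shown in~\cite[Prop.~1]{BD} for the scalar channel and
in~\cite[Thm.~1]{Ugolini} for the scalar and quadrature channels; those
statements contain no explicit lower bound. The step added here is to keep
the term $|\nabla\psi|^2$ next to the Laplacian, average the two together,
and only then use radial symmetry.

Finally, Riccati equations are a known route to bounds on Bessel ratios;
see, e.g.,~\cite{Segura}. Our inequality~\eqref{eq:key} can be read as a
noise-averaged counterpart of the bound of Amos, although that bound is not
used.

\section{Channel Model}\label{S:model}
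We identify $\mathbb{C}^{\N}$ with $\mathbb{R}^n$ and put
\begin{equation}
 n\triangleq2\N,\qquad m\triangleq 2\N-1 .
\end{equation}
With the normalization of~\cite{Favano}, the channel is
\begin{equation}
 \Y=\X+\W,
\end{equation}
where $\W$ is standard Gaussian in $\mathbb{R}^n$ and independent of $\X$.
For a bounded isotropic input, the information density is
\begin{equation}\label{eq:idef}
 i(\rho)=i(\rho;F_{|\X|})\triangleq
 \E\left[\log\frac{f_\W(\W)}{f_\Y(\xv+\W)}\right],\quad |\xv|=\rho .
\end{equation}
This is the function in~\cite[Eq.~(29)]{Favano}, as one sees by substituting
$\ent(\W)=\N\log(2\pi e)$ and
\begin{equation}
 f_\Y(\yv)=\frac{\Gamma(\N)\,f_{|\Y|^2}(|\yv|^2)}{\pi^{\N}|\yv|^{2\N-2}} .
\end{equation}
The definition in~\cite{Favano} involves only $F_{|\X|}$, so taking $\X$
isotropic loses no generality.

Let $\Ca(\A)$ be the capacity under the constraint $|\X|\le\A$. Statements
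about the optimal input $\X^\star$ rely on two known facts, which are not
needed for~\eqref{eq:main}. First, $\X^\star$ is isotropic and $|\X^\star|$
takes finitely many values $\rho_1,\dots,\rho_{\K^\star}$, with positive
probabilities $p_1,\dots,p_{\K^\star}$~\cite{Rassouli}. Second, it satisfies
the Karush--Kuhn--Tucker conditions~\cite[Thm.~1]{Dytso1shell}
\begin{equation}\label{eq:kkt}
 i(\rho;F_{|\X^\star|})\le\Ca(\A),\qquad 0\le\rho\le\A,
\end{equation}
with equality at every $\rho_k$.

\section{The Information Density and the Optimal Input}

\subsection{Proof of the Outer-Sphere Theorem}\label{sS:outer}

\begin{lem}\label{lem:key}
Let $\X$ be isotropic with $|\X|\le c$ almost surely. For every $\rho>0$,
the number $b\triangleq1-i'(\rho)/\rho$ satisfies
\begin{equation}\label{eq:key}
 mb+\rho^2b^2\le c^2 .
\end{equation}
\end{lem}

\begin{proof}
Define
\begin{equation}
 \psi(\yv)\triangleq\log\frac{f_\Y(\yv)}{f_\W(\yv)}
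 =\log\E\big[e^{\yv\cdot\X-|\X|^2/2}\big].
\end{equation}
Differentiating twice and using Bayes' rule, we get
\begin{equation}\label{eq:moments}
\begin{aligned}
 \nabla\psi(\yv)&=\E[\X\mid\Y=\yv],\\
 \nabla^2\psi(\yv)&=\mathsf{Cov}[\X\mid\Y=\yv].
\end{aligned}
\end{equation}
Hence $\psi$ is convex, and
\begin{equation}\label{eq:riccati}
 \Delta\psi(\yv)+|\nabla\psi(\yv)|^2
 =\E\big[|\X|^2\,\big|\,\Y=\yv\big]\le c^2 .
\end{equation}

Now let $G(\xv)\triangleq\E[\psi(\xv+\W)]$. The derivatives
in~\eqref{eq:moments} are bounded and continuous, so $G$ can be
differentiated twice under the expectation. Like $\psi$, the function $G$ is
convex and radial; thus $G(\xv)=g(|\xv|)$ with $g''\ge0$. Substituting
$f_\Y=e^{\psi}f_\W$ in~\eqref{eq:idef} gives
\begin{equation}\label{eq:ig}
 i(\rho)=\rho^2/2-g(\rho),
\end{equation}
so that $g'(\rho)=\rho b$. For $|\xv|=\rho$, we conclude that
\begin{align}
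 c^2&\stackrel{(a)}{\ge}
   \Delta G(\xv)+\E\big[|\nabla\psi(\xv+\W)|^2\big]\label{eq:avg}\\
 &\stackrel{(b)}{\ge}\Delta G(\xv)+|\nabla G(\xv)|^2\label{eq:jensen}\\
 &\stackrel{(c)}{=}g''(\rho)+\frac{m}{\rho}\,g'(\rho)+g'(\rho)^2
 \ \ge\ mb+\rho^2b^2,
\end{align}
where $(a)$ averages~\eqref{eq:riccati} at $\yv=\xv+\W$, $(b)$ is Jensen's
inequality, and $(c)$ is the formula for the Laplacian of a radial function
in $\mathbb{R}^{m+1}$.
\end{proof}

\begin{thm}[{\cite[Thm.~2]{Favano}}]\label{thm:main}
Let $\N\ge1$ and $c\ge0$, and let $\X$ be isotropic with $|\X|\le c$ almost
surely. Then~\eqref{eq:main} holds for every $\rho>c$.
\end{thm}

\begin{proof}
Since $\rho>c$, inequality~\eqref{eq:key} gives $b<1$,
$mb\le c^2(1-b^2)$, and $b\le c^2/m$. Therefore $i'(\rho)=\rho(1-b)>0$, and
\begin{equation}
 \frac{\rho}{i'(\rho)}-1=\frac{b}{1-b}\le\frac{c^2(1+b)}{m}
 \le\frac{c^2(m+c^2)}{m^2}.
\end{equation}
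As $m+c^2<2\N+\rho^2$ and $m^2=4(\N-1/2)^2$, this
implies~\eqref{eq:main}.
\end{proof}

\begin{cor}[{\cite[Cor.~1]{Favano}}]
For every $\A>0$, we have $P_{|\X^\star|}(\A)>0$.
\end{cor}

\begin{proof}
Let $c=\max_k\rho_k$. If $c<\A$, Thm.~\ref{thm:main} gives
$i(\A)>i(c)=\Ca(\A)$, which contradicts~\eqref{eq:kkt}.
\end{proof}

\subsection{A Sharper Bound on the Slope}\label{sS:sharp}
Step~\eqref{eq:jensen} discards a variance. Keeping part of it leads to a
bound that is both stronger and simpler to state.

\begin{thm}\label{thm:sharp}
Under the assumptions of Thm.~\ref{thm:main},
\begin{equation}\label{eq:sharp}
 i'(\rho)\ge\frac{\rho}{1+c^2/(2\N-1)},\qquad\rho>c .
\end{equation}
For any $c>0$, this statement becomes false if $2\N-1$ is replaced by a
number larger than $2\N$.
\end{thm}

\begin{proof}
Take $\xv=(\rho,0,\dots,0)$. For each of the $m$ indices $j\ge2$, Gaussian
integration by parts gives
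\begin{equation}
 \E[W_j\,\partial_j\psi(\xv+\W)]=\partial_j^2G(\xv)=g'(\rho)/\rho=b .
\end{equation}
By the Cauchy--Schwarz inequality, $\partial_j\psi(\xv+\W)$ has variance at
least $b^2$. The right-hand side of~\eqref{eq:avg} thus exceeds that
of~\eqref{eq:jensen} by at least $mb^2$, and so
\begin{equation}
 mb(1+b)\le c^2-\rho^2b^2\le c^2(1-b^2).
\end{equation}
Here $b\ge0$, because $G$ is convex and radial. Dividing by $1+b$ gives
$b\le c^2/(m+c^2)$, which is~\eqref{eq:sharp}.

For the last claim, let $\X$ be uniform on the sphere of radius $c$.
By~\eqref{eq:ig}, every $\xv$ on this sphere satisfies
$c\,i'(c)=\xv\cdot(\xv-\nabla G(\xv))$. Averaging over $\xv=\X$ and
using~\eqref{eq:moments}, we obtain
\begin{align}
 c\,i'(c)&=\E\big[\X\cdot(\X-\E[\X\mid\Y])\big]\\
 &=\E\big[|\X-\E[\X\mid\Y]|^2\big]\le\frac{c^2}{1+c^2/n},
\end{align}
where the last expression is the mean-square error of the linear estimator
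$c^2\Y/(n+c^2)$. Since $i'$ is continuous, the claim follows by letting
$\rho\downarrow c$.
\end{proof}

\subsection{On the Number of Spheres}\label{sS:number}
In~\cite[Thm.~1]{Favano} it is asserted, for all $\N$ and $\A$, that
\begin{equation}\label{eq:K}
 \K^\star\ge\underline{\K}\triangleq\left\lceil
 \sqrt{\frac{(\A^2+2e)^2+8\pi(\N-1)}{8\pi e(\N+\A^2/2)}}\ \right\rceil .
\end{equation}

\begin{prop}
Inequality~\eqref{eq:K} fails for $\N=50$ and $\A^2=99$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:key} to $\X^\star$ with $c^2=\A^2=m$. It gives $b<1$
for every $\rho>0$, so $i$ is strictly increasing and~\eqref{eq:kkt} forces
$\K^\star=1$. In~\eqref{eq:K}, however, the numerator exceeds $99^2=9801$
and the denominator is $796\pi e<6800$. Hence $\underline{\K}\ge2$.
\end{proof}

The value $\K^\star=1$ agrees with~\cite[Thm.~2]{Dytso1shell}, by which one
sphere is optimal whenever $\A^2\le n$. The step that fails
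is~\cite[Eq.~(16)]{Favano}. It requires $\X^\star$ to be at least as good as
a trial input for the mutual information between $|\X|^2$ and $|\Y|^2$,
whereas $\X^\star$ maximizes the one between $\X$ and $\Y$. The bound can be
recovered at large amplitudes.

\begin{prop}\label{prop:large}
For each fixed $\N\ge1$,
\begin{equation}\label{eq:liminf}
 \liminf_{\A\to\infty}\frac{\K^\star}{\A}\ge\frac{1}{\sqrt{2\pi e}} .
\end{equation}
In particular, \eqref{eq:K} holds for all $\A$ above a threshold that
depends on $\N$.
\end{prop}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Conclusion}\label{S:concl}
For an isotropic input of norm at most $c$, the outer-sphere theorem follows
from the convexity of the log-likelihood ratio and from the bound $c^2$ on
the posterior second moment, both averaged over the noise. The same
computation improves the bound on the slope, and it shows that the
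sphere-count bound~\eqref{eq:K} needs a restriction on $\A$ and $\N$.

\begin{thebibliography}{99}

\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and
variance-constrained scalar Gaussian channels,'' \emph{Inf. Control},
vol.~18, no.~3, pp. 203--219, 1971.

\bibitem{Shamai}
S.~Shamai and I.~Bar-David, ``The capacity of average and
peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~41, no.~4, pp. 1060--1071, 1995.

\bibitem{Rassouli}
B.~Rassouli and B.~Clerckx, ``On the capacity of vector Gaussian channels
with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12,
pp. 6884--6903, 2016.

\bibitem{Favano}
A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``The capacity of the
amplitude-constrained vector Gaussian channel,'' in \emph{Proc. IEEE Int.
Symp. Inf. Theory}, 2021, pp. 426--431. Statements and numbering are those
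of arXiv:2101.08643.

\bibitem{Dytso1shell}
A.~Dytso, M.~Al, H.~V. Poor, and S.~Shamai, ``On the capacity of the peak
power constrained vector Gaussian channel: An estimation theoretic
perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6,
pp. 3907--3921, 2019; arXiv:1804.08524.

\bibitem{Amos}
D.~E. Amos, ``Computation of modified Bessel functions and their ratios,''
\emph{Math. Comp.}, vol.~28, no.~125, pp. 239--251, 1974.

\bibitem{DBK}
A.~Dytso, L.~Barletta, and G.~Kramer, ``On $2\times2$ MIMO Gaussian channels
with a small discrete-time peak-power constraint,'' arXiv:2401.17084, 2024.

\bibitem{Robbins}
H.~Robbins, ``An empirical Bayes approach to statistics,'' in \emph{Proc.
Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956, pp. 157--163.

\bibitem{Hatsell}
C.~Hatsell and L.~Nolte, ``Some geometric properties of the likelihood
ratio,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~5, pp. 616--618, 1971.

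\bibitem{BD}
L.~Barletta and A.~Dytso, ``On the evolution of the capacity-achieving input
support for the amplitude-constrained AWGN channel,'' arXiv:2609.10039,
2026.

\bibitem{Ugolini}
A.~Ugolini, ``The capacity-achieving input of peak-limited Gaussian
channels: Certified transition maps and second-order transitions,''
arXiv:2612.20881, 2026.

\bibitem{Segura}
J.~Segura, ``Bounds for ratios of modified Bessel functions and associated
Tur\'an-type inequalities,'' \emph{J. Math. Anal. Appl.}, vol.~374, no.~2,
pp. 516--528, 2011.

\end{thebibliography}

\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $\X_k$ be uniform on the sphere of radius $\rho_k$ and independent of
$\W$, and let $q_k$ be the PDF of $\X_k+\W$. The optimal output has PDF
$f=\sum_kp_kq_k$. Put $H\triangleq\Ca(\A)+\ent(\W)$, and let $S$ be the area
of the unit sphere in $\mathbb{R}^n$. Condition~\eqref{eq:kkt} reads
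\begin{equation}\label{eq:kktH}
 -\E[\log f(\xv+\W)]\le H,\qquad|\xv|\le\A,
\end{equation}
with equality when $|\xv|=\rho_k$.

We first bound the probabilities $p_k$. With $T_k\triangleq|\X_k+\W|$,
\begin{align}
 H+\log p_k&\stackrel{(a)}{\le}\ent(\X_k+\W)\\
 &\stackrel{(b)}{=}\log S+\ent(T_k)+m\,\E[\log T_k]\\
 &\stackrel{(c)}{\le}\log\big(S\sqrt{2\pi e}\,(\rho_k+\sqrt n)^m\big).
 \label{eq:pk}
\end{align}
Step $(a)$ uses equality in~\eqref{eq:kktH} and $f\ge p_kq_k$, and step
$(b)$ uses polar coordinates. For $(c)$, recall the Gaussian Poincar\'e
inequality, by which a $1$-Lipschitz function of $\W$ has variance at most
$1$. Since $T_k$ is distributed as $|\xv+\W|$ with $|\xv|=\rho_k$, its
variance is at most $1$, and so $\ent(T_k)\le\frac12\log(2\pi e)$. The last
term is bounded by Jensen's inequality and $\E[T_k]\le\rho_k+\sqrt n$.

Next, $\xv\mapsto\E[q_k(\xv+\W)]$ is the PDF of the isotropic vector
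$\X_k+\sqrt2\,\W$, whose norm we denote by $V_k$. For $0<\rho=|\xv|\le\A$,
Jensen's inequality and~\eqref{eq:kktH} give
\begin{equation}
 e^{-H}\le\E[f(\xv+\W)]
 =\sum_{k=1}^{\K^\star}p_k\frac{f_{V_k}(\rho)}{S\rho^m}.
\end{equation}
Combining this with~\eqref{eq:pk}, we get
\begin{equation}
 \frac{1}{\sqrt{2\pi e}}\le\sum_{k=1}^{\K^\star}
 \Big(\frac{\rho_k+\sqrt n}{\rho}\Big)^{m}f_{V_k}(\rho).
\end{equation}
For $\A>1$, integrate over $\rho\in[\sqrt{\A},\A]$ and use
$\rho_k\le V_k+\sqrt2\,|\W|$ to obtain
\begin{equation}
 \frac{\A-\sqrt{\A}}{\sqrt{2\pi e}}\le\K^\star\,
 \E\bigg[\Big(1+\frac{\sqrt n+\sqrt2\,|\W|}{\sqrt{\A}}\Big)^{m}\bigg].
\end{equation}
For fixed $\N$, the expectation tends to $1$ as $\A\to\infty$ by dominated
convergence, which proves~\eqref{eq:liminf}. The last assertion follows
because $\underline{\K}/\A\to1/\sqrt{4\pi e}<1/\sqrt{2\pi e}$.
\end{proof}

\end{document}
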